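\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the number of subproblems needed to approximate a Pareto critical set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we prove that a many-objective optimization problem can be reduced to a number of small subproblems that does not depend on the number $k$ of objectives. Suppose that the problem is uniformly regular and that its Jacobian has rank at most $m$ on the Pareto critical set. Then $O(\eps^{-(m-1)})$ subproblems with $m+1$ objectives each recover this set up to Hausdorff distance $\eps$. For smooth strongly convex objectives the constant is independent of the number of variables as well, the rank condition only has to hold approximately, and the exponent $m-1$ is optimal. The same method shows that the Pareto set of a strongly convex problem of rank $m$ is the image of the $m$-dimensional cube under a map whose Lipschitz constant, relative to the diameter, depends only on $m$ and the condition number $\kappa$. For $m=2$ the best constants lie between $\exp(c\kappa^{1/4})$ and $\exp(C\kappa^{1/2}\ln^2\kappa)$ for large $\kappa$.
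\end{abstract}

\section{Introduction}

When several conflicting functions $f_1,\dots,f_k:\R^n\to\R$ are to be minimized together, the solution is a set of optimal compromises, the \emph{Pareto set}. It is contained in the \emph{Pareto critical set} $P$, which consists of the points where some convex combination of the gradients vanishes. The standard way to approximate $P$ is to discretize the simplex of coefficients. The cost of this grows exponentially in $k$, which is the central difficulty of \emph{many-objective optimization}.

One hope of avoiding it comes from the hierarchical structure of $P$. Let $m$ be the maximal rank of the Jacobian on $P$. Gebken, Peitz and Dellnitz \cite{GPD} showed that $P$ is the union of the critical sets of the subproblems with $m+1$ objectives and that, under a regularity assumption, its edge is covered by the subproblems with $m$ objectives. This controls the \emph{size} of the subproblems, but not their \emph{number}. As they point out, their argument does not identify a small sufficient family, so all $\binom{k}{m+1}$ subproblems have to be considered. Whether the decomposition removes the dependence on $k$ is therefore left open.

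Several related results are known. For convex objectives, Ward \cite{W} showed that the boundary of the efficient set comes from subproblems with at most $n$ objectives. Stratifications by subproblems are studied in \cite{LP}. For strongly convex problems, $P$ is the image of the $(k-1)$-simplex under a differentiable map \cite{HHIKT}, whose Lipschitz constant is estimated in \cite{RSM}. The general bounds for approximating Pareto sets and fronts in \cite{PY,BDK,WDSY} are exponential in $k$. \emph{Objective reduction} has been investigated for finite sets of solutions \cite{BZ} and for linear scores \cite{K}, and linear problems of rank $m$ can be rewritten with $m$ objectives and a different ordering cone \cite{LZ}. In the linear case the gradients span a fixed subspace, whereas in the nonlinear case this subspace turns along $P$. Finally, choosing one subproblem for each point of an $\eps$-net gives $O(\eps^{-n})$ subproblems. We are not aware of an earlier bound for nonlinear problems that is independent of both $k$ and $n$.

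The aim of this article is to show that the rank also controls the number of subproblems. Let $D$ be the diameter of $P$. For regular and possibly nonconvex problems, we prove that $C(D/\eps)^{m-1}$ subproblems with $m+1$ objectives approximate $P$ up to $\eps$, with $C$ independent of $k$ (Theorem~\ref{thm:mainR}). For strongly convex problems with condition number $\kappa$, our main result (Theorem~\ref{thm:mainC}) is the bound
\[
(\Lambda D/\eps)^{m-1},\qquad \ln\Lambda=O\big(m\sqrt{\kappa}\,\ln^2(m\kappa)\big),
\]
in which neither $k$ nor $n$ appears. These subproblems cover $P$ exactly outside the $\eps$-neighborhood of its edge. We also show that $P$ is a $\Lambda D$-Lipschitz image of $[0,1]^m$ (Theorem~\ref{thm:cube}) and that a simple continuation method approximates it with $(\Lambda D/\eps)^m$ scalar problems (Theorem~\ref{thm:alg}). The exponent $m-1$ is optimal for every $\kappa>1$. Already for $m=2$, the constant $\Lambda$ cannot be polynomial in $\kappa$, because a Pareto set can imitate a large disc in the hyperbolic plane.

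The article is organized as follows. Section~\ref{sec:prelim} fixes the assumptions and some tools from metric geometry. In Section~\ref{sec:size} we classify the points of $P$ by the approximate rank of the Jacobian at each scale. This rank can increase only $m$ times as the scale shrinks, and between two increases the relevant directions stay fixed. An induction over the rank then shows that the points near the edge form an $(m-1)$-dimensional set, uniformly in $k$. In the convex case a martingale argument removes the dependence on $n$. In Section~\ref{sec:sub} we select the subproblems and prove the lower bounds. Section~\ref{sec:concl} contains a conclusion and the questions that remain open.

A simple example illustrates the problem. Let $z_1,\dots,z_k\in\R^2$ be equally spaced on the unit circle and $f_i(x)=\frac12\|x-z_i\|^2$. Then $P$ is a regular $k$-gon and each subproblem with three objectives yields a triangle. An exact cover needs at least $k/3$ triangles, so no exact result can be independent of $k$. But $O(\eps^{-1/2})$ triangles cover $P$ up to $\eps$, however large $k$ is. We will see that $O(\eps^{-1})$ subproblems suffice for all strongly convex problems of rank two with a given condition number, and that this many can be necessary even if all Hessians are close to the identity.

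\section{Multiobjective optimization and metric geometry}\label{sec:prelim}

\subsection{Multiobjective optimization}

Let $f=(f_1,\dots,f_k):\R^n\to\R^k$ be continuously differentiable and let $\Delta\subseteq\R^k$ be the closed standard simplex. For $\alpha\in\Delta$ write $f_\alpha:=\sum_i\alpha_if_i$.

\begin{definition}
For $I\subseteq\{1,\dots,k\}$ let $K^I(x):=\conv\{\nabla f_i(x):i\in I\}$. The \emph{Pareto critical set of the subproblem} $I$ is $P^I:=\{x:0\in K^I(x)\}$. For the full problem we write $K(x)$ and $P$. If $\nabla f_\alpha(x)=0$, then $\alpha\in\Delta$ is a \emph{multiplier} of $x$.
\end{definition}

Clearly $P^I\subseteq P$. Following \cite{GPD}, $P_{\mathsf{int}}$ is the set of points with a strictly positive multiplier and $P_0:=P\setminus P_{\mathsf{int}}$. The \emph{edge} $P_E$ consists of the points of $P$ at which the tangent cone of $P_{\mathsf{int}}$ differs from its negative.

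Throughout, $P$ is compact with diameter $D>0$, $m$ is an integer with $2\le m\le n$, and $\kappa\ge1$. We always assume one of the following conditions.
\begin{itemize}
\item[(R)] \emph{Regular problems.} The map $f$ is $C^2$. On $\conv P$ the Hessians $\nabla^2f_i$ have norm at most $\kappa$ and are $M$-Lipschitz. There is $\eta>0$ such that $\|\nabla^2f_\alpha(x)^{-1}\|\le1$ whenever $x\in P$, $\alpha\in\Delta$ and $\|\nabla f_\alpha(x)\|\le\eta$.
\item[(C)] \emph{Strongly convex problems.} Every $f_i$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient.
\end{itemize}
The constant $1$ is only a normalization. Condition (R) is a quantitative form of the assumption, used in several lemmas of \cite{GPD}, that $\nabla^2f_\alpha(x)$ is invertible for every $x\in P$ and every multiplier $\alpha$ of $x$. By compactness, each $C^3$ problem with this property satisfies (R) after $f$ is multiplied by a constant.

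Under (C), $P$ is the Pareto set and consists of the minimizers $x^*(\alpha)$ of the functions $f_\alpha$. For $x\in\R^n$, $y=x^*(\beta)$ and $g=\nabla f_\beta(x)$ we then have
\begin{equation}\label{eq:basic}
\ip{g}{x-y}\ge\|x-y\|^2,\qquad \|x-y\|\le\|g\|\le\kappa\|x-y\|.
\end{equation}
In particular, $\dist(x,P^I)\le\dist(0,K^I(x))\le\kappa\dist(x,P^I)$.

\subsection{Some concepts of metric geometry}

We write $B(x,r)$ for closed balls. A set is \emph{$r$-separated} if its distinct points have distance at least $r$. A subset of $Y$ is \emph{$r$-dense} if every point of $Y$ is within distance $r$ of it. Maximal $r$-separated subsets are $r$-dense. The \emph{volume bound} states that an $r$-separated subset of a ball of radius $R$ in $\R^d$ has at most $(1+2R/r)^d$ points.

The orthogonal projection onto a subspace $V$ is $\Pi_V$. For subspaces of equal dimension, $\gap(V,W):=\|\Pi_V-\Pi_W\|$ is a metric. It equals the largest distance from a unit vector of $V$ to $W$.

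\begin{definition}
Let $X\subseteq\R^n$ be finite. A map $\iota:X\to\R^d$ is \emph{expanding} if $\|\iota(x)-\iota(y)\|\ge\|x-y\|$ for all $x,y\in X$. Let $\ell_d(X)$ be the smallest side length of a cube in $\R^d$ into which $X$ has an expanding map.
\end{definition}

By subdividing a cube, and by arranging cubes in a grid with spaces of width $\diam X$, we obtain
\begin{align}
|X|&\le\big(1+\sqrt d\,\ell_d(X)/r\big)^d &&\text{if $X$ is $r$-separated},\label{eq:count}\\
\ell_d(X)&\le2q^{1/d}\big(\max_l\ell_d(X_l)+\diam X\big)&&\text{if }X=X_1\cup\dots\cup X_q.\label{eq:union}
\end{align}

\section{The size of the Pareto critical set and of its edge}\label{sec:size}

\subsection{Classifying $P$ via widths and depth}

We first replace the rank and the set $P_0$ by quantitative notions.

\begin{definition}
For $x\in P$ and $0\le j\le m$, the $j$-th \emph{width} is
\[
\sigma_j(x):=\min_{\dim V=j}\ \max_i\ \dist(\nabla f_i(x),V).
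\]
We fix a minimizing linear subspace $V_j(x)$ and put $G(x):=V_m(x)$, $\sigma_{-1}:=\infty$ and $\delta:=\max_P\sigma_m$. The \emph{depth} of $x$ is
\[
\rho(x):=\min_{u\in G(x),\,\|u\|=1}\ \max_i\ \ip{\nabla f_i(x)}{u}\ge0 .
\]
We fix a minimizer $u(x)$ and put $E(h):=\{x\in P:\rho(x)\le h\}$ and $E:=E(0)$.
\end{definition}

The widths are $\kappa$-Lipschitz, and $\delta=0$ holds if and only if $\rk Df\le m$ on $P$. The depth is the radius of the largest ball around $0$ in $G(x)$ that lies in $\Pi_{G(x)}K(x)$. If $\delta=0$, this gives
\begin{equation}\label{eq:E}
E=P_0\cup\{x\in P:\rk Df(x)<m\}\subseteq\bigcup_{|I|\le m}P^I .
\end{equation}
The inclusion is Carath\'eodory's theorem in $G(x)\cap u(x)^\perp$, since this space contains every gradient with a positive weight. The next lemma allows us to work with $E$ in place of the edge.

\begin{lemma}\label{lem:manifold}
Let $\delta=0$. Then $P\setminus E$ is open in $P$ and is a topological $m$-manifold without boundary. If $f$ is $C^2$, then $P_E\subseteq E$.
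\end{lemma}
\begin{proof}
Let $x\in P\setminus E$. Choose $\beta_0,\dots,\beta_m\in\Delta$ such that the vectors $\nabla f_{\beta_l}(x)$ are the vertices of an $m$-simplex with barycenter $0$. For $y\in P$ near $x$ the vectors $\nabla f_{\beta_l}(y)$ have rank exactly $m$. So they satisfy a unique linear relation with coefficients $\lambda_l(y)$ of sum $1$. These coefficients are continuous and positive, hence $y\notin E$.

For $\lambda$ near $\lambda(x)$ with sum $1$, the field $\sum_l\lambda_l\nabla f_{\beta_l}$ has a unique zero $\chi(\lambda)$ near $x$, which is continuous in $\lambda$. This follows from the Implicit Function Theorem under (R) and from \eqref{eq:basic} under (C). The maps $\chi$ and $\lambda(\cdot)$ are locally inverse to each other, so they give a chart. If $f$ is $C^2$, then $\chi$ is a $C^1$ immersion because the vertices are affinely independent. As $P\setminus E\subseteq P_{\mathsf{int}}$, the tangent cone of $P_{\mathsf{int}}$ at $x$ is then a linear space.
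\end{proof}

A large width $\sigma_{j-1}$ prevents the subspace $V_j$ from turning.

\begin{lemma}\label{lem:tilt}
Let $0\le j\le m$ and $x\in P$ with $\sigma_{j-1}(x)>0$. There is a $j$-dimensional subspace $V$ with
\[
\gap(V,V_j(y))\le m\,\frac{\kappa\|x-y\|+\sigma_j(y)}{\sigma_{j-1}(x)}\qquad\forall y\in P.
\]
\end{lemma}
\begin{proof}
For $j=0$ there is nothing to show. Otherwise choose $a_1,\dots,a_j$ among the gradients at $x$ so that they span a parallelepiped of maximal volume, and let $V$ be their span. By maximality, each $a_l$ has distance at least $\sigma_{j-1}(x)$ from the span of the others. So a unit vector $\sum_lt_la_l$ has $|t_l|\le1/\sigma_{j-1}(x)$ for all $l$. The claim follows, since each $a_l$ is within $\kappa\|x-y\|+\sigma_j(y)$ of $V_j(y)$.
\end{proof}

\subsection{Regular problems}

We now show that $E(h)$ is $(m-1)$-dimensional at scale $h$. The proof, like that of Lemma~\ref{lem:flat} below, is a stopping-time decomposition in the spirit of \cite{DS}, with the widths as stopping radii.

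\begin{lemma}\label{lem:regular}
Assume (R) and $\delta=0$. There is $C=C(n,\kappa,M,\eta,D)$ such that, for all $h>0$, every $h$-separated set $X\subseteq E(h)$ satisfies $|X|\le C(1+D/h)^{m-1}$.
\end{lemma}
\begin{proof}
Fix a sufficiently small $\tau\le1/(2\kappa)$ depending only on $n$ and $\kappa$. The constants in $O(\tau)$ depend only on $n$ and $\kappa$, while $C$ may also depend on $\tau$. Put $R_0:=\min\{\tau/M,\eta/\kappa\}$. Call $B=B(x_0,R)$ \emph{$j$-admissible} if $x_0\in P$ and $0<R\le\min\{R_0,\tau\sigma_{j-1}(x_0)\}$. We show by downward induction on $j=m,\dots,0$ that such balls satisfy
\begin{equation}\label{eq:ind}
|X\cap B|\le C(1+R/h)^{m-1}.
\end{equation}
The lemma follows from the case $j=0$ by covering $P$ with balls of radius $\min\{R_0,D\}$. By the volume bound we may assume $R\ge h$.

\emph{Step 1: Secants.} Let $V$ be given by Lemma~\ref{lem:tilt} at $x_0$. The set $\mathcal A:=\{\beta\in\Delta:\|\nabla f_\beta(x_0)\|\le\kappa R\}$ is convex and compact, and it contains the multipliers of all points of $P\cap B$. For $\beta\in\mathcal A$ let $H_\beta:=\nabla^2f_\beta(x_0)$ and $T_\beta:=H_\beta^{-1}V$, where $\|H_\beta^{-1}\|\le1$. For distinct $x,y\in P\cap B$ and $w:=x-y$ we have
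\begin{equation}\label{eq:taylor}
\nabla f_\beta(x)-\nabla f_\beta(y)=H_\beta w+O(\tau)\|w\|.
\end{equation}
Suppose that $\sigma_j(x)\le\tau\|w\|$. Then $\gap(V,V_j(x))=O(\tau)$. We claim that
\begin{equation}\label{eq:secant}
\dist(w,T_\beta)=O(\tau)\|w\|
\end{equation}
holds (i) if $\beta$ is a multiplier of $y$, and (ii) for all $\beta\in\mathcal A$ if also $\sigma_j(y)\le\tau\|w\|$.

It suffices to show that $\nabla f_\beta(y)$ is within $O(\tau)\|w\|$ of $V_j(x)$. Indeed, the same then holds for the left side of \eqref{eq:taylor}. That vector has norm at most $\kappa\|w\|$, so it is also within $O(\tau)\|w\|$ of $V$, and we can apply $H_\beta^{-1}$. In case (i), $\nabla f_\beta(y)=0$. In case (ii), we have $\sigma_{j-1}(y)\ge R/\tau-\kappa R\ge R/(2\tau)$, so Lemma~\ref{lem:tilt} at $y$ gives $\gap(V_j(x),V_j(y))=O(\tau)\|w\|/R$. Since $\nabla f_\beta(y)$ has norm at most $2\kappa R$ and is within $\tau\|w\|$ of $V_j(y)$, the claim follows.

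\emph{Step 2: Two types of balls.} Fix $\alpha\in\mathcal A$ and let $T:=T_\alpha$. Secants as in (ii) satisfy $\|w\|\le2\|\Pi_Tw\|$. Call $B$ \emph{aligned} if $\gap(T,T_\beta)\le1/(4\kappa)$ for all $\beta\in\mathcal A$. In that case (i) gives
\begin{equation}\label{eq:aligned}
\|w\|\le2\|\Pi_Tw\|\qquad\text{whenever }\min\{\sigma_j(x),\sigma_j(y)\}\le\tau\|w\|.
\end{equation}
If $B$ is not aligned, some unit vector $e\in T$ and some $\beta\in\mathcal A$ satisfy $\dist(e,T_\beta)>1/(4\kappa)$. Let $T':=T\cap e^\perp$, which has dimension $j-1$. For secants as in (ii), applying \eqref{eq:secant} to $\alpha$ and $\beta$ gives $|\ip we|/(4\kappa)\le\|\Pi_{T'}w\|+O(\tau)\|w\|$, and therefore
\begin{equation}\label{eq:spread}
\|w\|\le C\|\Pi_{T'}w\|.
\end{equation}

\emph{Step 3: The case $j=m$.} Since $\sigma_m=0$, all secants are as in (ii). If $B$ is not aligned, then \eqref{eq:ind} follows from \eqref{eq:spread} and the volume bound in $T'$. So let $B$ be aligned. Split $X\cap B$ into $C$ classes, in each of which $u(x)=u_0+O(\tau)$ for a fixed unit vector $u_0\in V$.

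For $\beta\in\mathcal A$, the vector $H_\beta^{-1}u_0\in T_\beta$ has norm at most $1$, is within $1/(4\kappa)$ of $T$, and has inner product $1$ with $H_\beta u_0$. Hence $\|\Pi_TH_\beta u_0\|\ge1/2$. The vectors $\Pi_TH_\beta u_0$ form a compact convex set, so there is a unit vector $v\in T$ with $\ip{H_\beta v}{u_0}\ge1/2$ for all $\beta\in\mathcal A$.

Let $x,y$ belong to the class, named so that $\ip wv\ge0$. Let $w'$ be the projection of $w$ onto $T\cap v^\perp$ and let $\beta$ be a multiplier of $y$. By \eqref{eq:taylor} and \eqref{eq:secant},
\[
h\ge\ip{\nabla f_\beta(x)}{u(x)}\ge\tfrac12\ip wv-\kappa\|w'\|-O(\tau)\|w\|.
\]
Thus $\|w\|\le2h+(2\kappa+1)\|w'\|+O(\tau)\|w\|$, and so $\|w\|\le C\|w'\|$ whenever $\|w\|\ge4h$. The volume bound in $T\cap v^\perp$ now gives \eqref{eq:ind} for a maximal $4h$-separated subset of the class. The volume bound in $\R^n$ gives it for the whole class.

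\emph{Step 4: The case $j<m$.} Let $r_t:=2^th$ for those integers $t\ge0$ with $r_t\le R$. Let $X_0$ consist of the points of $X\cap B$ with $\sigma_j\le\tau r_0$. For $t\ge1$ let $X_t$ consist of those with $\tau r_t/2<\sigma_j\le\tau r_t$. All remaining points have $\sigma_j>\tau R/2$. Choose maximal $r_t$-separated sets $Y_t\subseteq X_t$, so that $Y_0=X_0$.

For $h\le r\le R$, the points of $X$ with $\sigma_j>\tau r/2$ in any ball of radius $r$ are covered by $C$ balls of radius $\tau^2r/2$ centered at such points. These balls are $(j+1)$-admissible, so there are at most $C(r/h)^{m-1}$ such points. It therefore remains to show
\begin{equation}\label{eq:carleson}
\sum_t|Y_t|\,r_t^{m-1}\le CR^{m-1}.
\end{equation}
The secants of $Y_t$ are as in (ii). If $j\le m-2$ or $B$ is not aligned, Step 2 gives $|Y_t|\le C(R/r_t)^{m-2}$, and \eqref{eq:carleson} follows by summing a geometric series.

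Finally, let $j=m-1$ and let $B$ be aligned. Fix an integer $p$ with $2^p\ge4\kappa/\tau$ and restrict $t$ to one residue class modulo $p$. Let $x\in Y_t$ and $y\in Y_{t'}$ be distinct, with $t'\le t$. If $t'=t$, then $\|w\|\ge r_t$. If $t'<t$, then $\kappa\|w\|\ge\sigma_j(x)-\sigma_j(y)\ge\tau r_t/4$. In both cases $\|w\|\ge\max\{r_{t'},\tau r_t/(4\kappa)\}$, so \eqref{eq:aligned} applies. Consequently the open balls in $T$ with centers $\Pi_Tx$, $x\in Y_t$, and radii $\tau r_t/(16\kappa)$ are disjoint. They lie in an $(m-1)$-dimensional ball of radius $2R$, which proves \eqref{eq:carleson}.
\end{proof}

\subsection{Strongly convex problems}

In this subsection we assume (C). To remove the dependence on $n$ we need a substitute for the volume bound in $\R^n$. The idea is to locate a random Pareto point by asking for gradients at other Pareto points. Because of the low rank, each answer takes only boundedly many values after rounding. The answers form martingale differences, and their orthogonality is used as in the analysis of conjugate gradient methods in \cite{NY}.

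\begin{lemma}\label{lem:packing}
Let $a\ge1$, $r>0$ and $r\ge24\delta$. If $Y\subseteq P$ is $r$-separated and $\diam Y\le ar$, then
\[
|Y|\le2(1+48\kappa^2a)^{mT},\qquad T:=\lceil2\sqrt\kappa\,\ln(9\kappa a^2)\rceil .
\]
\end{lemma}
\begin{proof}
For $y\in Y$ let $\varphi_y:=f_\alpha$, where $\alpha$ is a multiplier of $y$. We regard $y$ as uniformly distributed on the finite set $Y$ and write $\|\cdot\|_2$ for the $L^2$ norm of a random vector.

We construct successively finer partitions $\mathcal S_t$ of $Y$, starting from $\mathcal S_0=\{Y\}$. On a cell $S\in\mathcal S_t$ let $x_t\in P$ be the minimizer of the average of the $\varphi_y$, $y\in S$. Put $g_t:=\nabla\varphi_y(x_t)$, so that $\E[g_t|\mathcal S_t]=0$. By \eqref{eq:basic} we have $\|x_t-y\|\le\kappa ar$ and $\|g_t\|\le\kappa^2ar$. The ball of radius $\kappa^2ar$ in $G(x_t)$ is covered by at most $q:=(1+48\kappa^2a)^m$ balls of radius $r/24$. Hence $S$ splits into at most $q$ parts on which the values of $g_t$ differ by at most $r/12+2\delta\le r/6$. These parts form $\mathcal S_{t+1}$. Define
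\begin{gather*}
\gamma_t:=\E[g_t|\mathcal S_{t+1}],\qquad z_t:=\E[y|\mathcal S_t],\qquad s_t:=\|y-z_t\|_2,\\
e_t:=\E[\varphi_y(x_t)-\varphi_y(y)],\qquad W_t:=e_t+s_t^2/2 .
\end{gather*}
Then $\|g_t-\gamma_t\|\le r/6$. Since $\|x_t-y\|_2\ge s_t$, strong convexity gives $W_t\ge s_t^2$. Comparing $x_0$ with a fixed point of $Y$ gives $W_0\le\kappa a^2r^2$.

The point $x_t-\gamma_t/\kappa$ is constant on the cells of $\mathcal S_{t+1}$. Comparing it with $x_{t+1}$ yields $e_{t+1}\le e_t-\|\gamma_t\|_2^2/(2\kappa)$. Also $s_{t+1}^2=s_t^2-\|z_{t+1}-z_t\|_2^2$. Hence
\begin{equation}\label{eq:drop}
W_t-W_{t+1}\ge\kappa^{-1/2}\,\|\gamma_t\|_2\,\|z_{t+1}-z_t\|_2 .
\end{equation}
On the other hand, strong convexity and $\E[g_t|\mathcal S_t]=0$ give
\begin{align*}
W_t&\le\E\ip{g_t}{x_t-y}=\E\ip{g_t}{z_t-y}=\E\ip{\gamma_t}{z_t-z_{t+1}}+\E\ip{g_t-\gamma_t}{z_t-y}\\
&\le\|\gamma_t\|_2\,\|z_{t+1}-z_t\|_2+rs_t/6 .
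\end{align*}
As long as $s_t>r/3$, the last term is at most $W_t/2$, so \eqref{eq:drop} implies $W_{t+1}\le(1-\frac1{2\sqrt\kappa})W_t$. The sequence $s_t$ is nonincreasing, so $s_T>r/3$ would give the contradiction $s_T^2\le W_T\le r^2/9$. Thus $s_T\le r/3$.

By Markov's inequality, at least $\frac59|Y|$ points satisfy $\|y-z_T\|<r/2$. No two of them lie in the same cell of $\mathcal S_T$, and there are at most $q^T$ cells.
\end{proof}

From now on let
\[
\theta:=\frac1{16m\kappa^2},\qquad\Lambda:=\exp\big(c_0\,m\sqrt\kappa\,\ln^2(m\kappa)\big),
\]
where $c_0$ is a sufficiently large absolute constant. Let $N$ be the bound of Lemma~\ref{lem:packing} for $a=32\kappa/\theta$. Then $\ln N=O(m\sqrt\kappa\ln^2(m\kappa))$.

Iterating Lemma~\ref{lem:packing} over all scales would give an exponent of $1/\eps$ that grows with $\kappa$. The next lemma obtains the exact exponents by using it only once for each increase of the rank.

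\begin{lemma}\label{lem:flat}
There is $\Lambda_0\ge1$ with $\ln\Lambda_0=O(m\sqrt\kappa\ln^2(m\kappa))$ such that every finite $24\kappa\delta$-separated set $X\subseteq P$ satisfies:
\begin{enumerate}
\item[a)] $\ell_m(X)\le\Lambda_0\diam X$.
\item[b)] If $h\ge0$ and $X\subseteq E(h)$ is $8\kappa h$-separated, then $\ell_{m-1}(X)\le\Lambda_0\diam X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d=m$ in a) and $d=m-1$ in b). The hypotheses pass to subsets, and we may assume $|X|\ge2$. Call $X$ \emph{$j$-rigid} if $\diam X\le\theta\sigma_{j-1}(x_0)$ for some $x_0\in X$. We show by downward induction on $j$ that $j$-rigid sets satisfy $\ell_d(X)\le\Lambda_j\diam X$, with constants $\Lambda_j\ge1$. This suffices, since every set is $0$-rigid.

Let $X$ be $j$-rigid and let $V$ be given by Lemma~\ref{lem:tilt} at $x_0$. Consider distinct $x,y\in X$ such that $w:=x-y$ satisfies $\|w\|\ge8\kappa\sigma_j(x)$. Then $\gap(V,V_j(x))\le2m\kappa\theta=1/(8\kappa)$. Let $g$ be as in \eqref{eq:basic} and $\hat g:=g/\|g\|$. The vector $\hat g$ is within $1/(8\kappa)$ of $V_j(x)$, hence within $1/(4\kappa)$ of $V$. Since $\ip{\hat g}w\ge\|w\|/\kappa$, we get
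\begin{equation}\label{eq:cone}
\|\Pi_Vw\|\ge\ip{\hat g}{\Pi_Vw}\ge\frac3{4\kappa}\|w\| .
\end{equation}

\emph{The case $j=m$.} Here \eqref{eq:cone} holds for all pairs. In a) the map $2\kappa\Pi_V$ is therefore expanding. In b), each $u(x)$ is within $1/(4\kappa)$ of a unit vector of $V$. So $X$ splits into at most $(1+16\kappa)^m$ classes, in each of which $\|u(x)-u_0\|\le3/(8\kappa)$ for a fixed unit vector $u_0\in V$. Name two points $x,y$ of a class so that $\ip w{u_0}\ge0$. Then
\[
\ip{\hat g}{u_0}\le\frac h{\|g\|}+\frac3{8\kappa}\le\frac1{2\kappa}.
\]
With $V':=V\cap u_0^\perp$, inequality \eqref{eq:cone} now gives $\|\Pi_{V'}w\|\ge\|w\|/(4\kappa)$. So $4\kappa\Pi_{V'}$ is expanding on the class. By \eqref{eq:union} we can take $\Lambda_m:=10\kappa(1+16\kappa)^2$ in both cases.

\emph{The case $j<m$.} We split $X$ into clusters $Y_1,Y_2,\dots$ as follows. Among the points not yet assigned, let $x_l$ have the largest width $s_l:=\sigma_j(x_l)$. Let $Y_l$ consist of the unassigned points in $B(x_l,\theta s_l/2)$. Each $Y_l$ is $(j+1)$-rigid. By induction it has an expanding map $\iota_l:Y_l\to\R^d$ with $\iota_l(x_l)=0$ and $\|\iota_l\|\le\sqrt m\,\Lambda_{j+1}\diam Y_l$.

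Say that two centers $x_l,x_{l'}$ \emph{conflict} if $\|x_l-x_{l'}\|<8\kappa\min\{s_l,s_{l'}\}$. The center $x_l$ and the earlier centers in conflict with it form a set of diameter at most $16\kappa s_l$ which is $\max\{\theta s_l/2,24\delta\}$-separated. By Lemma~\ref{lem:packing} this set has at most $N$ points. So we can color the clusters greedily with at most $N$ colors such that centers of the same color do not conflict.

Since $j\le d$, we may identify $V$ with a subspace of $\R^d$. On the union of the clusters of one color define
\[
\iota(x):=14\kappa\sqrt m\,\Lambda_{j+1}\,\Pi_Vx_l+\iota_l(x)\qquad\text{for }x\in Y_l .
\]
Let $x\in Y_l$ and $y\in Y_{l'}$ with $l\ne l'$, and put $t:=\|x_l-x_{l'}\|$. By construction $t>\theta\max\{s_l,s_{l'}\}/2$. So both clusters have diameter at most $2t$, and $\|x-y\|\le3t$. The centers do not conflict, so \eqref{eq:cone} applies to them and gives
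\[
\|\iota(x)-\iota(y)\|\ge7\sqrt m\,\Lambda_{j+1}t-4\sqrt m\,\Lambda_{j+1}t\ge3t .
\]
Thus $\iota$ is expanding, and its image has diameter at most $16\kappa\sqrt m\,\Lambda_{j+1}\diam X$. By \eqref{eq:union} we can take $\Lambda_j:=34\kappa\sqrt m\,N^{1/(m-1)}\Lambda_{j+1}$. Altogether $\Lambda_0\le(34\kappa\sqrt m)^mN^2\Lambda_m$.
\end{proof}

To turn expanding maps into parametrizations we need to extend their inverses with values in $P$. We use the averaging technique for Lipschitz extension (cf.\ \cite{JLS}) and apply it to the multipliers.

\begin{lemma}\label{lem:extend}
Let $Z\subseteq\R^d$ be finite and nonempty. Every $1$-Lipschitz map $\gamma:Z\to P$ has a $36d\kappa^2$-Lipschitz extension $\Gamma:\R^d\to P$.
\end{lemma}
\begin{proof}
For $z\in Z$ fix a multiplier $\alpha_z$ of $\gamma(z)$. Let $r(t):=\dist(t,Z)$ and let $\pi(t)\in Z$ be a nearest point, with ties broken by a fixed order. Let $\alpha(t)$ be the average of $\alpha_{\pi(s)}$ over $s\in B(t,r(t))$, with $\alpha(t):=\alpha_t$ for $t\in Z$. Put $\Gamma(t):=x^*(\alpha(t))$. We always have $\|\pi(s)-\pi(t)\|\le2r(t)+2\|s-t\|$, so \eqref{eq:basic} gives $\|\Gamma(t)-\gamma(\pi(t))\|\le4\kappa r(t)$.

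Let $r:=r(t)\ge r(t')$ and $b:=\|t-t'\|$. If $b\ge r/2$, then $\|\Gamma(t)-\Gamma(t')\|\le8\kappa r+2r+b\le21\kappa b$. If $b<r/2$, both averaging balls contain $B(t,r-2b)$. Their uniform densities then differ in $L^1$ by at most $2(1-(1-2b/r)^d)\le4db/r$. For $s$ in either ball we have $\|\Gamma(t)-\gamma(\pi(s))\|\le9\kappa r$, hence $\|\nabla f_{\alpha_{\pi(s)}}(\Gamma(t))\|\le9\kappa^2r$. By \eqref{eq:basic},
\[
\|\Gamma(t)-\Gamma(t')\|\le\|\nabla f_{\alpha(t')}(\Gamma(t))-\nabla f_{\alpha(t)}(\Gamma(t))\|\le36d\kappa^2b.\qedhere
\]
\end{proof}

This leads to the main result of this section, which replaces the $(k-1)$-simplex of weights by a cube of dimension $m$.

\begin{theorem}\label{thm:cube}
Assume (C) and $\rk Df\le m$ on $P$. Then there is a $\Lambda D$-Lipschitz map from $[0,1]^m$ onto $P$. There is also a $\Lambda D$-Lipschitz map $[0,1]^{m-1}\to P$ whose image contains $E$. Without the rank assumption, there is a $\Lambda D$-Lipschitz map $[0,1]^m\to P$ with $24\kappa\delta$-dense image.
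\end{theorem}
\begin{proof}
Let $X\subseteq P$ be maximal $r$-separated, where $r>0$ and $r\ge24\kappa\delta$. By Lemma~\ref{lem:flat}~a), $X$ has an expanding map into $[0,\Lambda_0D]^m$. Extend its inverse by Lemma~\ref{lem:extend} and rescale the cube. This gives a $\Lambda D$-Lipschitz map $[0,1]^m\to P$ with $r$-dense image. If $\delta>0$, take $r=24\kappa\delta$. If $\delta=0$, let $r\to0$ and apply the Arzel\`a--Ascoli theorem. For $E$, use Lemma~\ref{lem:flat}~b) with $h=0$ in the same way.
\end{proof}

\begin{remark}
If $m$ is the maximal rank on $P$, then $m$ is the dimension of $P$, so no cube of lower dimension would do. Indeed, $P_{\mathsf{int}}$ is dense in $P$ by continuity of $x^*$, so it contains a point of rank $m$. Lemma~\ref{lem:manifold} applies at this point.
\end{remark}

Finally, we show that points of small depth are close to $E$.

\begin{lemma}\label{lem:depth}
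If $\delta=0$, then $\dist(x,E)\le\kappa\rho(x)$ for all $x\in P$.
\end{lemma}
\begin{proof}
Suppose that the open ball of radius $R>0$ around $x$ does not meet $E$. Define $p:P\to G(x)$ by $p(y):=\Pi_{G(x)}(x-y)$, and let $U\subseteq G(x)$ be the open ball of radius $R/\kappa$ around $0$. By \eqref{eq:basic},
\[
\|\Pi_{G(y)}(y-y')\|\ge\|y-y'\|/\kappa\qquad\forall y,y'\in P .
\]
Taking $y=x$ shows that $p^{-1}(0)=\{x\}$ and $p^{-1}(U)\subseteq P\setminus E$. By Lemma~\ref{lem:manifold} and compactness of $P$, the restriction $p^{-1}(U)\to U$ is a proper map of $m$-manifolds. By Lemma~\ref{lem:tilt}, $G(y)\to G(x)$ as $y\to x$, so the same inequality shows that $p$ is injective near $x$. By invariance of domain it is a local homeomorphism there. Hence its degree modulo $2$ equals $1$, and it maps onto $U$ (see \cite[Section VIII.4]{Do}).

For $0<s<R/\kappa$ choose $y$ with $p(y)=s\,u(x)$. With $g\in G(x)$ as in \eqref{eq:basic}, we get $s^2\le\|x-y\|^2\le\ip g{x-y}=s\ip g{u(x)}\le s\rho(x)$. Thus $R\le\kappa\rho(x)$.
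\end{proof}

\section{Approximating the Pareto critical set via few subproblems}\label{sec:sub}

\subsection{Subproblems}

Around a point of depth $h$, boundedly many objectives account for all of $P$ up to a distance proportional to $h$. The following lemma makes this precise. It is a moving-subspace variant of the quantitative Steinitz theorem \cite{BKP}, and it holds under both (R) and (C).

\begin{lemma}\label{lem:local}
Let $x\in P$ with $\rho(x)\ge h>0$ and let $\delta\le\theta h$. There is a set $I_x$ of at most $2m(m+1)$ indices with the following property. For every $y\in P\cap B(x,\theta h)$ there is $I\subseteq I_x$ with $|I|\le m+1$ and $\dist(0,K^I(y))\le\delta$.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_m$ be an orthonormal basis of $G(x)$. By Carath\'eodory's theorem, $\pm he_l=\Pi_{G(x)}\nabla f_{\beta_l^\pm}(x)$ for weights $\beta_l^\pm\in\Delta$ with at most $m+1$ nonzero entries. Let $I_x$ be the union of their supports. The vectors $b_l^\pm:=\Pi_{G(y)}\nabla f_{\beta_l^\pm}(y)$ satisfy
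\[
\|b_l^\pm\mp he_l\|\le\kappa\theta h+2\delta\le\frac h{2\sqrt m}.
\]
In particular, $\gap(G(x),G(y))\le1/2$. Suppose that $0$ is not in their convex hull. Then some unit vector $u\in G(y)$ has positive inner product with all of them. This forces $|\ip u{e_l}|\le1/(2\sqrt m)$ for all $l$, so $\|\Pi_{G(x)}u\|\le1/2$. Since also $\dist(u,G(x))\le1/2$, this contradicts $\|u\|=1$.

Hence $0\in\Pi_{G(y)}K^{I_x}(y)$. By Carath\'eodory's theorem, $0\in\Pi_{G(y)}K^I(y)$ for some $I\subseteq I_x$ with $|I|\le m+1$. The corresponding point of $K^I(y)$ has norm at most $\delta$.
\end{proof}

Summing over the dyadic values of the depth shows that the cost is concentrated near the edge.

\begin{lemma}\label{lem:layers}
Let $0<h_0\le D$, $\delta\le\theta h_0$ and $A\ge1$. Suppose that for all $h\ge h_0$, every $(\theta h/2)$-separated subset of $E(h)$ has at most $A(1+D/h)^{m-1}$ points. Then there is a family $J$ of index sets of size at most $m+1$ with
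\[
|J|\le2A\,(6m)^{m+1}\Big(\frac{3D}{\theta h_0}\Big)^{m-1}
\]
such that $Q:=\{y\in P:\dist(0,K^I(y))\le\delta\text{ for some }I\in J\}$ contains $P\setminus E(h_0)$ and is $\theta h_0$-dense in $P$.
\end{lemma}
\begin{proof}
A set of $2m(m+1)$ indices has at most $(6m)^{m+1}$ subsets of size at most $m+1$. If some point has depth at least $D/\theta$, a single application of Lemma~\ref{lem:local} therefore finishes the proof.

Otherwise put $h_t:=2^th_0$, $L_0:=E(h_0)$ and $L_t:=E(h_t)\setminus E(h_{t-1})$ for $t\ge1$. Only layers with $h_t\le2D/\theta$ can be nonempty. So a maximal $(\theta h_t/2)$-separated set $X_t\subseteq L_t$ has at most $A(3D/(\theta h_t))^{m-1}$ points.

For $t\ge1$ and $x\in X_t$, apply Lemma~\ref{lem:local} with $h=h_{t-1}$ and add to $J$ all subsets of $I_x$ of size at most $m+1$. Then $L_t\subseteq Q$. For $x\in X_0$, add one set $I$ with $|I|\le m+1$ and $0\in\Pi_{G(x)}K^I(x)$. Then $X_0\subseteq Q$. The bound on $|J|$ follows from $\sum_t2^{-t(m-1)}\le2$.
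\end{proof}

We can now state the main results of this article.

\begin{theorem}\label{thm:mainR}
Assume (R) and $\rk Df\le m$ on $P$. There is $C=C(n,\kappa,M,\eta,D)$, independent of $k$, such that for every $0<\eps\le D$ there are families $J$ and $J_E$ of at most $C(D/\eps)^{m-1}$ index sets with the following properties.
\begin{enumerate}
\item[a)] Every $I\in J$ has $|I|\le m+1$. The set $\bigcup_{I\in J}P^I$ is $\eps$-dense in $P$ and contains all points of depth greater than $\eps$.
\item[b)] Every $I\in J_E$ has $|I|\le m$. Every point of $E$, and hence of the edge $P_E$, is within distance $\eps$ of $\bigcup_{I\in J_E}P^I$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:regular} and the volume bound, Lemma~\ref{lem:layers} applies with $h_0=\eps$ and $A=A(n,\kappa,M,\eta,D)$. Since $\delta=0$, we have $Q=\bigcup_{I\in J}P^I$. For b), take a maximal $\eps$-separated subset of $E$, whose size is bounded by Lemma~\ref{lem:regular}, and apply \eqref{eq:E} at each of its points.
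\end{proof}

\begin{theorem}\label{thm:mainC}
Assume (C). Let $0<\eps\le D$ and $\eps\ge768\,m\kappa^3\delta$. Then there is a family $J$ of index sets of size at most $m+1$ with
\[
|J|\le(\Lambda D/\eps)^{m-1}
\]
such that $\bigcup_{I\in J}P^I$ is $\eps$-dense in $P$. If $\rk Df\le m$ on $P$, then this union contains every $x\in P$ with $\dist(x,E)>\eps$. In that case $E$ also lies within distance $\eps$ of the union of the Pareto sets of at most $(\Lambda D/\eps)^{m-1}$ subproblems with at most $m$ objectives.
\end{theorem}
\begin{proof}
Let $h_0:=\eps/\kappa$ and $h\ge h_0$, so that $\theta h/2\ge24\delta$. Let $X\subseteq E(h)$ be $(\theta h/2)$-separated and let $X'\subseteq X$ be maximal $8\kappa h$-separated. By Lemma~\ref{lem:flat}~b) and \eqref{eq:count}, we have $|X'|\le(1+\sqrt m\,\Lambda_0D/h)^{m-1}$. By Lemma~\ref{lem:packing}, each ball of radius $8\kappa h$ contains at most $N$ points of $X$. So Lemma~\ref{lem:layers} applies with $A=N(\sqrt m\,\Lambda_0)^{m-1}$, and the resulting family has the stated size.

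By \eqref{eq:basic}, each point of $Q$ is within $\delta$ of $\bigcup_{I\in J}P^I$, and $\theta h_0+\delta\le\eps$. Now let $\delta=0$. By Lemma~\ref{lem:depth}, $\dist(x,E)>\eps$ implies $\rho(x)>h_0$, so $x\in Q=\bigcup_{I\in J}P^I$. For the last statement, apply \eqref{eq:E} to a maximal $\eps$-separated subset of $E$. Its size is bounded by \eqref{eq:count} and Lemma~\ref{lem:flat}~b) with $h=0$.
\end{proof}

Taking the union of the index sets in $J$ gives a guarantee for objective reduction.

\begin{corollary}\label{cor:reduction}
Under the assumptions of Theorem~\ref{thm:mainC}, there is a set $I$ of at most $(m+1)(\Lambda D/\eps)^{m-1}$ objectives such that $P^I$ and $P$ have Hausdorff distance at most $\eps$.
\end{corollary}

\subsection{A continuation method}

The bounds of Section~\ref{sec:size} also limit the cost of computing $P$. We use a predictor--corrector scheme (cf.\ \cite{H}) whose corrector is the scalarization of Pascoletti and Serafini \cite{PS}. Assume (C) and put $r:=\eps/(3m\kappa^{3/2})$ and $s:=2\sqrt{m\kappa}\,r$. Start with an archive $X$ that contains only the minimizer of $f_1$. As long as $X$ contains an unprocessed point $x$, process it as follows.
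\begin{enumerate}
\item Choose an orthonormal basis $e_1,\dots,e_m$ of $G(x)$.
\item For each of the $2m$ points $p=x\pm se_l$ in turn, compute the minimizer $y$ of $\max_i(f_i(\cdot)-f_i(p))$. Add $y$ to $X$ if $\dist(y,X)\ge r$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:mainC}, this method stops after solving at most $(\Lambda D/\eps)^m$ scalar convex problems. The final archive is an $\eps$-dense subset of $P$.
\end{theorem}
\begin{proof}
Each corrected point $y$ lies in $P$ and satisfies $f_i(y)\le f_i(p)$ for all $i$. The archive is $r$-separated and $r\ge24\kappa\delta$. So $|X|\le(1+\sqrt m\,\Lambda_0D/r)^m$ by Lemma~\ref{lem:flat}~a), which gives the first claim.

Let $z=x^*(\beta)$ and $\varphi:=f_\beta-f_\beta(z)$. We use the standard inequalities $2\varphi\le\|\nabla\varphi\|^2\le2\kappa\varphi$. The second one shows that $\sqrt{2\varphi}$ is $\sqrt\kappa$-Lipschitz. Let $x$ minimize $\varphi$ over the final archive and put $t:=\sqrt{2\varphi(x)}\ge\|x-z\|$. One of the vectors $\pm e_l$ has inner product at most $-(t-\delta)/\sqrt m$ with $\nabla\varphi(x)$. The corresponding corrected point satisfies
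\[
\varphi(y)\le\varphi(p)\le\frac{t^2}2-\frac{s(t-\delta)}{\sqrt m}+\frac{\kappa s^2}2 .
\]
Since $y$ is within $r$ of the archive, we also have $\sqrt{2\varphi(y)}\ge t-\sqrt\kappa\,r$, hence $\varphi(y)\ge t^2/2-\sqrt\kappa\,rt$. Combining the two bounds gives $t\le2\delta+2m\kappa^{3/2}r\le\eps$.
\end{proof}

Each scalar problem still involves all $k$ objectives. It is their number that is independent of $k$ and $n$.

\subsection{Examples}

The first example shows that the exponent in Theorem~\ref{thm:mainC} and Corollary~\ref{cor:reduction} cannot be improved for any $\kappa>1$, even for $C^\infty$ objectives.

\begin{example}\label{ex:bumps}
Let $n=m$ and $\kappa>1$. Choose a smooth function $b$ supported in the open unit ball with $b(x)=x_m$ for $\|x\|\le1/2$. Choose $0<a\le1/4$ with $a\sup\|\nabla^2b\|\le\frac{\kappa-1}{\kappa+1}$. For small $r>0$ let $Z:=(2r\mathbb Z\cap[0,1])^{m-1}\times\{0\}$, and for $z\in Z$ let
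\[
f_z(x):=\frac{\kappa+1}2\Big(\frac12\|x-z\|^2-ar^2\,b\Big(\frac{x-z}r\Big)\Big).
\]
This problem satisfies (C) and $\delta=0$. The minimizer of $f_z$ is $p_z:=z+(0,\dots,0,ar)$. Since $P$ is within $O(r)$ of $\conv Z$, we have $1/2\le D\le2\sqrt m$.

For $z'\ne z$ the last component of $\nabla f_{z'}(p_z)$ is at least $ar$. By \eqref{eq:basic}, $\dist(p_z,P^I)\ge ar/\kappa$ whenever $z\notin I$. So at accuracy $\eps=ar/(2\kappa)$ every objective is needed. There are $|Z|\ge(2r)^{-(m-1)}\ge c(m,\kappa)(D/\eps)^{m-1}$ objectives, and any admissible family $J$ has at least $|Z|/(m+1)$ members.
\end{example}

For $\kappa=1$ the set $P$ is the convex hull of the individual minimizers, and $O(\eps^{-(m-1)/2})$ objectives suffice by the theorem of Bronshtein and Ivanov \cite{BI}. The exponent therefore doubles as soon as $\kappa>1$.

The second example concerns the constant $\Lambda$. It uses the following extension theorem \cite{ALM}. Let $S\subseteq\R^n$ and $L>0$, and let $F:S\to\R$ and $g:S\to\R^n$ satisfy
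\begin{equation}\label{eq:ALM}
F(x')\ge F(x)+\ip{g(x)}{x'-x}+\frac1{2L}\|g(x')-g(x)\|^2\qquad\forall x,x'\in S .
\end{equation}
Then $F$ extends to a convex function on $\R^n$ whose gradient is $L$-Lipschitz and equals $g$ on $S$.

\begin{example}\label{ex:hyp}
\emph{For every sufficiently large $\kappa$ there is a problem satisfying (C), with $\rk Df\le2$ on $P$ and $k\ge\exp(c\kappa^{1/4})$, in which the minimizer of each objective has distance at least $D/\kappa$ from the Pareto set of all the others.} Here $c$, $C$ and the constants in $O(\cdot)$ are absolute and positive.

Let $B$ be the closed disc of radius $R\ge1$ around a point $o$ of the hyperbolic plane. Write $d=d(z,y)$ for the distance and $\log_z$ for the inverse of the exponential map. For $w\in B$ the function $F_w:=\frac12d(\cdot,w)^2$ satisfies $\|\nabla F_w\|\le2R$ and $\|\nabla^2F_w\|\le1+2R$ on $B$. Nonpositive curvature gives
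\begin{equation}\label{eq:cat}
F_w(y)\ge F_w(z)+\ip{\nabla F_w(z)}{\log_zy}+\tfrac12d^2 .
\end{equation}
We will embed $B$ so that every map $\log_z$ becomes nearly affine. Then \eqref{eq:cat} turns into Euclidean convexity.

\emph{Step 1: Two kernels.} There are smooth maps $\psi_1,\psi_2$ from the hyperbolic plane into separable Hilbert spaces, vanishing at $o$, with
\[
\|\psi_1(y)-\psi_1(z)\|^2=d\coth d-1,\qquad\|\psi_2(y)-\psi_2(z)\|^2=2\ln\cosh d .
\]
Such kernels are classical (cf.\ \cite{FH}), and we recall the formulas. In the Klein model take $\psi_2(p):=(p^{\otimes j}/\sqrt j)_{j\ge1}$, so that $\ip{\psi_2(p)}{\psi_2(p')}=-\ln(1-\ip p{p'})$. For $\psi_1$, place the plane in the Poincar\'e ball of dimension three. Let $\psi_1(z)\in L^2(S^2,\R^3)$ be $(8\pi)^{-1/2}$ times the spherical gradient of the Busemann function $\xi\mapsto\ln(\|z-\xi\|^2/(1-\|z\|^2))$. By conformal invariance of the Dirichlet integral we may move $z$ to the center, and obtain
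\[
\|\psi_1(y)-\psi_1(z)\|^2=\frac14\int_{-1}^1\frac{1-t^2}{(\coth d-t)^2}\,dt=d\coth d-1 .
\]
On $B$ both maps have norm $O(\sqrt R)$. Since the kernels are invariant under isometries, their first and second covariant derivatives are $O(1)$.

\emph{Step 2: Linearizing the logarithm.} For a tangent vector $v$ at $z$ put
\begin{align*}
A_1(z)&:=\big(R^{-1/2}(1+\|\psi_1(z)\|^2),\,-2\psi_1(z),\,R^{1/2}\big),\\
B_1(y)&:=\big(R^{1/2},\,\psi_1(y),\,R^{-1/2}\|\psi_1(y)\|^2\big),\\
A_2(z)v&:=\big(D\psi_2(z)v,\,-R^{-1/2}\ip{D\psi_2(z)v}{\psi_2(z)}\big),\\
B_2(y)&:=\big(\psi_2(y),\,R^{1/2}\big).
\end{align*}
Then $\ip{A_1(z)}{B_1(y)}=d\coth d$. Differentiating the second kernel in $z$ gives $\ip{A_2(z)v}{B_2(y)}=\frac{\tanh d}d\ip v{\log_zy}$. Define $\Phi:=B_1\otimes B_2$ and $U_zv:=A_1(z)\otimes A_2(z)v$. Multiplying the two identities yields
\[
U_z^*(\Phi(y)-\Phi(z))=\log_zy .
\]
On $B$ the maps $A_1,B_1,B_2$ are $O(\sqrt R)$, while $A_2$ and the first covariant derivatives of all four maps are $O(1)$. So $D\Phi$, $U$ and $\nabla U$ are $O(\sqrt R)$.

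To reach a finite dimension, let $\Pi$ run through finite-rank orthogonal projections converging strongly to the identity. Then $S_z:=U_z^*\,\Pi\,D\Phi(z)$ converges to the identity in $C^1(B)$. Replace $\Phi$ by $\Pi\Phi$ and $U_z$ by $\Pi U_z(S_z^{-1})^*$. The error $U_z^*(\Phi(y)-\Phi(z))-\log_zy$ and its first derivative in $y$ vanish at $y=z$, and its second derivative in $y$ tends to $0$ uniformly. We thus obtain maps with values in some $\R^n$ which satisfy the same $O(\sqrt R)$ bounds and have error at most $d^2/(8R)$.

\emph{Step 3: The objectives.} Choose a $1$-separated set $w_1,\dots,w_k$ on the boundary circle of $B$ with $k\ge ce^R$. Put $F_i:=F_{w_i}$ and $g_i(z):=U_z\nabla F_i(z)$. Then $\Phi$ is $CR^{1/2}$-Lipschitz, $g_i$ is $CR^{3/2}$-Lipschitz, and \eqref{eq:cat} gives
\begin{equation}\label{eq:slack}
F_i(y)-F_i(z)-\ip{g_i(z)}{\Phi(y)-\Phi(z)}\ge d^2/4 .
\end{equation}
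Adding the same inequality with $y$ and $z$ exchanged shows that $\|\Phi(y)-\Phi(z)\|\ge cR^{-3/2}d$. In particular, $\Phi$ is injective.

Choose $\mu=c/R$ so small that $\frac\mu2\|\Phi(y)-\Phi(z)\|^2\le d^2/8$. By \eqref{eq:slack}, the values $F_i-\frac\mu2\|\Phi\|^2$ and the vectors $g_i-\mu\Phi$ satisfy \eqref{eq:ALM} on $\Phi(B)$ with $L=CR^3$. Extend them, add $\frac\mu2\|\cdot\|^2$ and divide by $\mu$. This yields $1$-strongly convex functions $f_i$ with $CR^4$-Lipschitz gradients and $\nabla f_i(\Phi(z))=g_i(z)/\mu$.

For $\beta\in\Delta$ the function $\sum_i\beta_iF_i$ has its minimizer $z_\beta$ in the convex set $B$. There $\sum_i\beta_ig_i(z_\beta)=0$, so $x^*(\beta)=\Phi(z_\beta)$. Hence $P\subseteq\Phi(B)$ and $D\le CR^{3/2}$. The rank on $P$ is at most $2$, since all gradients at $\Phi(z)$ lie in the range of $U_z$.

\emph{Step 4: Every objective is needed.} Let $\beta_i=0$ and suppose that $d(z_\beta,w_i)\le1/2$. Then $d(z_\beta,w_j)\ge1/2$ for all $j\ne i$. Average \eqref{eq:cat} for $w=o$, $z=z_\beta$ and $y=w_j$ with weights $\beta_j$. Since $\sum_j\beta_j\log_{z_\beta}w_j=0$, we get $d(o,z_\beta)^2\le R^2-1/4$. So in every case $d(z_\beta,w_i)\ge1/(8R)$, and
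\[
\|x^*(\beta)-\Phi(w_i)\|\ge cR^{-5/2}\ge D/(CR^4).
\]
As $\Phi(w_i)$ minimizes $f_i$, the claim follows with $R=(\kappa/C)^{1/4}$.
\end{example}

For this problem, Theorem~\ref{thm:mainC} with $\eps=D/(2\kappa)$ forces $k\le6\kappa\Lambda$, and Theorem~\ref{thm:cube} forces $k\le(1+\sqrt2\kappa\Lambda)^2$. So for $m=2$ and large $\kappa$, neither theorem holds with a constant below $\exp(c\kappa^{1/4})$, for a suitable absolute $c>0$.

\section{Conclusion and outlook}\label{sec:concl}

\subsection{Conclusion}
We have shown that the rank $m$ of the Jacobian controls the number of subproblems in the hierarchical decomposition as well as their size. For regular problems, $O(\eps^{-(m-1)})$ subproblems approximate the Pareto critical set, whatever the number of objectives. For strongly convex problems this order is optimal, it is stable under small deviations from rank $m$, and the constant depends only on $m$ and the condition number. The underlying reason is that the Pareto set has dimension $m$ and its edge has dimension at most $m-1$, with uniform bounds, while the points far from the edge need few objectives.

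\subsection{Outlook}
Three questions remain open. First, for $m=2$ our bounds place the logarithm of the best constant between $\kappa^{1/4}$ and $\kappa^{1/2}\ln^2\kappa$, up to constant factors, and we do not know the true order. Second, the Hessians in Example~\ref{ex:bumps} are not uniformly Lipschitz, so we have not shown that the exponent in Theorem~\ref{thm:mainR} is optimal for fixed $M$. Paraboloids centered on a sphere only give the lower bound $(m-1)/2$. Third, our arguments use the bound $\|g\|\le\kappa\|x-y\|$ from \eqref{eq:basic}, which fails at active constraints. An extension to constrained problems will need a notion of rank that takes the constraints into account.

\end{document}
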